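# Exact storage–accuracy limits for expected log-likelihood approximations in generalized linear models with Gaussian stimuli

Claude

*Autonomous unpublished manuscript*

## Abstract

In a canonical generalized linear model, the responses enter the log-likelihood only through the vector $X^Tr$; the expensive part is a nonlinear sum over the stimuli. The expected log-likelihood of Ramirez and Paninski replaces this sum by its mean, and so keeps no record of the stimuli actually shown. We ask how much accuracy can be regained by keeping $b$ bits about the stimuli, computed in any manner, and applying any estimator to these bits and $X^Tr$. We consider $N$ independent Gaussian stimuli in dimension $p$, a filter of known norm and uniformly random direction, and $N/p\to\infty$ with $N$ at most polynomial in $p$. Under a mild growth condition on the nonlinearity, we determine the best mean-squared error, with its leading constant, for every budget $b=o(Np)$. The answer is a staircase. The error falls only when $b$ is of order $p^k$ for an integer $k$, and spending $\beta\binom pk$ bits multiplies one Hermite component of the error by exactly $4^{-\beta}$. For Poisson and logistic regression, no summary of $o(Np)$ bits attains the Cramér–Rao value, while any budget with $b/(Np)\to\infty$ does.

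## 1 Introduction

Generalized linear models (GLMs) are a standard tool for relating spike trains to sensory stimuli (Paninski, 2004; Pillow et al., 2008). With $N$ stimuli of dimension $p$, each evaluation of the likelihood requires a pass through an $N\times p$ matrix. Ramirez and Paninski (2013), building on Paninski (2004) and Park and Pillow (2011), avoid these passes by averaging the nonlinear part of the log-likelihood over the known stimulus distribution. The resulting expected log-likelihood (EL) is very cheap, but it costs accuracy. In linear regression with $N\gg p$, their risk formulas show that the mean-squared error (MSE) is inflated by a factor of one plus the signal-to-noise ratio.

The term that the EL approximates depends on the stimuli alone. It is therefore natural to look for a better approximation that is prepared once, perhaps at great expense, and then reused for every neuron that sees those stimuli. Candidates include polynomial expansions (Huggins et al., 2017; Zoltowski and Pillow, 2018), low-rank corrections, weighted subsamples, and trained emulators. We want to know how good any such replacement can be, given only its size.

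We answer this question exactly for independent Gaussian stimuli and a randomly oriented filter of known norm, when $p\ll N\le p^{O(1)}$ and the summary is smaller than the stimulus matrix. The main observation is that the error made by the EL splits into orthogonal components, and that the $k$-th component is controlled by about $\binom pk$ nearly independent Gaussian numbers. A summary prepared without knowledge of the filter cannot tell which combinations of these numbers will matter, so it has to describe all of them. This leads to a lower bound for arbitrary summaries and arbitrary estimators. The bound is attained by storing quantized sample moments and making one correction to the spike-triggered average. We state the results and work through three examples first; the proofs are in the methods.

## 2 Results

### 2.1 Generalized linear models and stimulus summaries

Let $X$ be the $N\times p$ matrix with rows $x_n^T$, and let $r=(r_1,\dots,r_N)$ be the responses, conditionally independent given $X$. In a canonical GLM with unit scale, $r_n$ has conditional mean $G'(x_n^T\theta)$ and variance $G''(x_n^T\theta)$. Up to a constant, the log-likelihood and the EL are

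$$L(\theta)=\theta^TX^Tr-\sum_{n=1}^N G(x_n^T\theta),\qquad \tilde L(\theta)=\theta^TX^Tr-N\,\mathbf E\,G(x^T\theta).$$

A known offset can be absorbed into $G$. We assume throughout:

- **(A1)** $0<G''(t)\le Ce^{C|t|}$ for all real $t$. This holds for linear, Poisson and logistic regression.
- **(A2)** The $x_n$ are independent $\mathcal N(0,\mathbf I_p)$ vectors. The filter is $\theta=su$, where $s>0$ is fixed and known, and $u$ is uniform on the unit sphere and independent of $X$.
- **(A3)** $p\to\infty$, $N/p\to\infty$, and $N\le p^C$ for some constant $C$.

Gaussian stimuli with a known nonsingular covariance reduce to this case by whitening, with $\theta$ and its error measured in the whitened coordinates.

A *$b$-bit summary* is any measurable function $M=M(X)$ with at most $2^b$ values. An estimator is any measurable function of $M$ and the exact vector $X^Tr$. The best normalized error is

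$$\mathcal E(b)=\frac Np\,\inf_{M,\hat\theta}\ \mathbf E\,\big\|\hat\theta(X^Tr,M)-\theta\big\|^2. \tag{1}$$

This covers every surrogate likelihood $\theta^TX^Tr-\hat A(\theta)$ in which $\hat A$ is specified by $b$ bits computed from $X$. Any penalty and any method of optimization or sampling may be used with it. The EL is the case $b=0$. Randomization cannot lower (1), since we may fix the best random seed.

### 2.2 The exact trade-off between storage and accuracy

Put $\mu(t)=G'(st)$ and $v(t)=G''(st)$. Let $\psi_0,\psi_1,\dots$ be the orthonormal Hermite polynomials, and for a standard normal variable $z$ write

$$\mu=\sum_{j\ge0}a_j\psi_j,\qquad J=\mathbf E\,v(z).$$

Integration by parts gives $a_1=sJ$. The Fisher information per sample equals $J$ in every direction orthogonal to $\theta$, so the Cramér–Rao value on the scale (1) is $1/J$.

**Theorem 1.** *Assume (A1)–(A3) and $b=o(Np)$. Fix an integer $k\ge1$, and suppose that $b=o(p^{k+1})$ and $b/\binom pk\to\beta\in(0,\infty]$. If $k=1$, the value $\beta=0$ is also allowed. Then*

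$$\mathcal E(b)\longrightarrow \frac{V}{J^2},\qquad V=J+4^{-\beta}a_{k-1}^2+\sum_{j\ge k}a_j^2. \tag{2}$$

Every sequence of budgets $b=o(Np)$ has a subsequence of this form, so the theorem describes the whole range. The first term of $V$ comes from noise in the responses. The other terms measure what has been forgotten about the stimuli. Throughout $p^k\ll b\ll p^{k+1}$, additional bits have no effect on the leading term of the error.

Since (1) averages over $\theta$, the lower bound also applies to the worst-case error. It remains true if the estimator receives $o(p)$ further bits that depend on both $X$ and $r$, such as the total spike count (section 4.6).

The staircase ends when the budget passes the size of the stimulus matrix.

**Proposition 2.** *Under (A1)–(A3), if $b/(Np)\to\infty$ then $\limsup\mathcal E(b)\le 1/J$.*

If $G$ is not a polynomial, infinitely many $a_j$ are nonzero. Because (A3) bounds the values of $k$ that can occur, we obtain the following.

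**Corollary 3.** *Under (A1)–(A3), if $G$ is not a polynomial and $b=o(Np)$, then $\liminf\mathcal E(b)>1/J$.*

For these models, then, the storage needed to reach the Cramér–Rao value is $Np$ bits, up to an arbitrarily slowly growing factor.

### 2.3 Storage requirements for the Gaussian, Poisson and logistic models

In linear regression $G(t)=t^2/2$, so $J=1$ and the only nonzero coefficient is $a_1=s$. There is a single step:

$$\mathcal E(b)\to1+4^{-\beta}s^2\qquad\text{when } b\big/\tbinom p2\to\beta<\infty.$$

At $\beta=0$ this is the error that Ramirez and Paninski computed for the maximum EL estimator. Each bit per off-diagonal entry of $X^TX$ removes three quarters of the remaining excess, and no other use of the bits does better.

Next take the linear-nonlinear-Poisson (LNP) model, $G(t)=\exp(\theta_0+t)$, with mean count $\lambda=\exp(\theta_0+s^2/2)$ per bin. Here $J=\lambda$ and $a_j=\lambda s^j/\sqrt{j!}$, so

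$$\mathcal E(b)\to\frac1\lambda+4^{-\beta}\frac{s^{2(k-1)}}{(k-1)!}+\sum_{j\ge k}\frac{s^{2j}}{j!}.$$

With no storage, the excess over $1/\lambda$ is $e^{s^2}$. For $p^k\ll b\ll p^{k+1}$, the fraction of this excess that remains is the probability that a Poisson variable with mean $s^2$ is at least $k$. Table 1 shows that low-order corrections work well for weak filters, whereas for strong filters no summary of comparable size helps much.

| Budget | $s^2=1/4$ | $s^2=1$ | $s^2=4$ |
|---|---|---|---|
| $b\ll p$ | 1 | 1 | 1 |
| $p\ll b\ll p^2$ | 0.221 | 0.632 | 0.982 |
| $p^2\ll b\ll p^3$ | 0.026 | 0.264 | 0.908 |
| $p^3\ll b\ll p^4$ | 0.002 | 0.080 | 0.762 |

*Table 1: Limiting fraction of the excess error that survives the best summary in the LNP model. Each row also requires $b=o(Np)$.*

Finally, in logistic regression with no offset, $\mu-\tfrac12$ is odd. Steps can then occur only at $k=1,2,4,6,\dots$. In particular, a summary with $b=o(\min(Np,p^4))$ bits does no better, to leading order, than the first two sample moments.

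### 2.4 Attaining the bound by correcting the spike-triggered average

For $b=0$ the bound is attained by $\hat\theta_0=X^Tr/(NJ)$. In the linear model this is the maximum EL estimator. In the LNP model it is the spike-triggered average, with the spike count replaced by its mean.

For larger budgets we store sample moments. For $I\subset\{1,\dots,p\}$ write $x_I=\prod_{i\in I}x_i$, and let

$$t^{(j)}=\Big(N^{-1/2}\sum_{n}(x_n)_I\Big)_{|I|=j}\in\mathbb R^{m_j},\qquad m_j=\binom pj.$$

For $w\in\mathbb R^p$, define a $p\times m_j$ matrix $L_w^{(j)}$ by

$$\big(L_w^{(j)}t\big)_i=\sqrt{(j-1)!}\,\sum_{I\ni i}t_I\,w_{I\setminus\{i\}}.$$

The summary consists of quantized vectors $\hat t^{(1)},\dots,\hat t^{(k)}$, with almost all of the bits spent on the last. The estimator is

$$\hat\theta=\hat\theta_0-\frac{\hat\xi(\hat\theta_0/s)}{J\sqrt N},\qquad \hat\xi(w)=\sum_{j=1}^k a_{j-1}L_w^{(j)}\hat t^{(j)}, \tag{3}$$

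with the correction clipped when it is unusually large (section 4.7). This resembles one step of the preconditioned refinement used by Ramirez and Paninski, except that the stored moments take the place of a pass through the data.

### 2.5 Why no other summary does better

The lower bound shows that $X^Tr/\sqrt N$ has entropy at least $\frac p2\log(2\pi eV)-o(p)$ even when $M$ and $\theta$ are known, after a modification on an event of vanishing probability. A volume argument converts this into a bound on the MSE.

The entropy is bounded in three steps. For components of order above $k$, we imagine many neurons with independent filters viewing the same stimuli. Their components are jointly almost independent, and the summary is too short to describe more than a vanishing share of them. For order $k$, a Brascamp–Lieb inequality shows that a random filter receives at most the fraction $p/m_k$ of the stored bits. For the response noise, we imagine many repeated trials of one neuron. This last step also rules out any use of the fine digits of $X^Tr$, which matters because for discrete responses $X^Tr$ has no density given $X$.

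## 3 Conclusion

Under (A1)–(A3), we have found the smallest error obtainable from $X^Tr$ and any $o(Np)$-bit description of the stimuli. The rescaled spike-triggered average is optimal with $o(p)$ bits. Beyond that, quantized sample moments are optimal, and formula (2) gives their exact worth.

The closest constructions are the polynomial approximations of Huggins et al. (2017) and Zoltowski and Pillow (2018). The idea of storing low-order moments is theirs; the contribution here is the exact error and the converse over all summaries. Space lower bounds are known for approximating Poisson and logistic losses (Molina et al., 2017; Munteanu et al., 2018; Dexter et al., 2024). They concern the value of the loss on worst-case data sets, and do not give estimation error under the model. Communication bounds for regression (Duchi et al., 2014; Barnes and Özgür, 2019) give rates when the data are divided among machines and the responses are also compressed. In our setting one encoder sees all the stimuli, and $X^Tr$ is available exactly. Mao and Zhang (2024) study the rate-distortion function of a Wishart matrix, and Hill and Slawski (2026) study linear regression from quantized data. A Hermite staircase also appears in kernel regression, as a function of sample size (Ghorbani et al., 2021). Finally, $X$ is ancillary for $\theta$, so Theorem 1 can be read as pricing, in bits, the recovery of information from an ancillary statistic in the sense of Fisher (1925).

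Several cases remain open. We have not determined the error when $b$ is of exact order $Np$, when $N/p$ stays bounded, or when the stimuli are non-Gaussian or dependent across time. The results concern storage rather than running time, and we do not claim that the optimal quantizer is fast. Methods that return to the stimulus matrix after seeing the responses, or that use the individual responses, are outside the model.

## 4 Appendix: methods

### 4.1 Notation and cited results

Until section 4.8 we work under the hypotheses of Theorem 1. They imply

$$p^k=o(Np),\qquad b=o\big(p\min(N,p^k)\big).$$

Constants $C$ do not depend on $p$, $N$ or $b$. Logarithms are natural. We write $H$, $h$, $I$ and $D$ for entropy, differential entropy, mutual information and relative entropy, and $W_2$ for the quadratic Wasserstein distance. The law $\mathcal N(0,t\mathbf I)$ and its density are both denoted $\gamma_t$. The letter $Z$ denotes a standard Gaussian vector in $\mathbb R^p$ that is independent of everything else.

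Let $z=Xu$, apply $\mu$ entrywise, and set

$$U=X^Tr/\sqrt N,\qquad \Xi=X^T\mu(z)/\sqrt N,\qquad S=U-\Xi.$$

Then $\mathbf E[S\mid X,u]=0$, $\mathbf E\|S\|^2=Jp+O(1)$, and $\mathbf E[U\mid u]=\sqrt Na_1u$. Moment formulas for sums of independent centered vectors give

$$\mathbf E\|U-\sqrt Na_1u\|^2=O(p),\qquad \mathbf E\|\Xi-\sqrt Na_1u\|^4=O(p^2). \tag{4}$$

We write $A\simeq B$ if $\mathbf E\|A-B\|^2=o(p)$, and put

$$\mathcal W(A,B)^2=\mathbf E\,W_2^2\big(P_{A\mid M,u},P_{B\mid M,u}\big).$$

The quantity $\mathcal W$ satisfies the triangle inequality. By convexity, it is bounded by the same expression with any finer conditioning.

We use the following published results.

**(T1)** $W_2^2(\nu,\mathcal N(c,t\mathbf I))\le2t\,D(\nu\,\|\,\mathcal N(c,t\mathbf I))$ for every law $\nu$ (Talagrand, 1996).

**(T2)** Let $\phi=\sum_{j\ge1}\phi_j$ be a polynomial map on $\mathbb R^p$, where the coordinates of $\phi_j$ are combinations of Hermite polynomials of total degree $j$. Put $\tilde\phi=\sum_j\phi_j/j$ and $Y=N^{-1/2}\sum_n\phi(x_n)$. For $\sigma>0$,

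$$W_2^2(P_Y,\gamma_{\sigma^2})\le\sigma^{-2}\Big(\|\mathrm{Cov}\,\phi-\sigma^2\mathbf I\|_F^2+N^{-1}\mathbf E\|\nabla\tilde\phi\,\nabla\phi^T\|_F^2\Big).$$

Indeed, $\mathbf E[N^{-1}\sum_n\nabla\tilde\phi(x_n)\nabla\phi(x_n)^T\mid Y]$ is a Stein kernel for $Y$ with mean $\mathrm{Cov}\,\phi$ (Mikulincer, 2020, Lemma 1), and $W_2$ is bounded by the Stein discrepancy (Ledoux et al., 2015, Proposition 3.1). For the sample moments, Mikulincer (2020, Theorem 2) gives

$$W_2^2(P_{t^{(j)}},\gamma_1)\le Cp^{2j-1}/N=o(m_j),\qquad j\le k. \tag{5}$$

For $j=1$ the distance is zero.

**(T3)** If orthogonal projections $\Pi_i$ and weights $c_i\ge0$ satisfy $\sum_ic_i\Pi_i=\mathbf I$, then $\sum_ic_iD(\Pi_i\nu\,\|\,\Pi_i\gamma_1)\le D(\nu\,\|\,\gamma_1)$ for every law $\nu$ (Carlen and Cordero-Erausquin, 2009; Lehec, 2013).

**(T4)** For independent vectors in $\mathbb R^p$, $e^{2h(A+B)/p}\ge e^{2h(A)/p}+e^{2h(B)/p}$ (Cover and Thomas, 2006).

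**(T5)** For $m\ge9$ and $\beta>0$, a ball of radius $\sqrt m$ in $\mathbb R^m$ is covered by at most $Cm^{5/2}2^{\beta m}$ balls of radius $2^{-\beta}\sqrt m$ (Rogers, 1963).

We also need a variant of the Wasserstein continuity of entropy (Polyanskiy and Wu, 2016).

**Lemma 4.** *Let $f$ be a probability density, depending on $(M,u)$, that is a convolution with $\gamma_t$. For random vectors $A,B$ with finite second moments,*

$$\mathbf E[-\log f(A)]\ge h(B\mid M,u)-\sqrt{p/t}\;\mathcal W(A,B).$$

*Proof.* For $t'>0$ we have $\|y'\|^2/(t+t')\le\|y\|^2/t+\|y-y'\|^2/t'$. Applying this to each Gaussian in the mixture gives

$$f(A)\le(1+t'/t)^{p/2}\,e^{\|A-B\|^2/2t'}\,(f*\gamma_{t'})(B).$$

Couple $A$ and $B$ optimally given $(M,u)$, take logarithms, and apply Gibbs' inequality to $f*\gamma_{t'}$. The loss is at most $pt'/(2t)+\mathcal W^2/(2t')$. Optimizing over $t'$ gives the claim. ∎

### 4.2 Expanding the stimulus-dependent term

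For a scalar function $f$, define $\Psi_f(x,u)=xf(x^Tu)-uf'(x^Tu)$. The coordinates of $\Psi_{\psi_j}$ have Hermite degree $j+1$. If $f=\sum_jc_j\psi_j$, and $u,u'$ are unit vectors with $\rho=u^Tu'$, Gaussian integration by parts gives

$$\mathbf E_x\,\Psi_f(x,u)\Psi_f(x,u')^T=\kappa(\rho)\,\mathbf I+\kappa'(\rho)\,u'u^T,\qquad \kappa(\rho)=\sum_jc_j^2\rho^j. \tag{6}$$

For $|I|=j$, the same rule gives

$$\mathbf E_x\big[\Psi_{\psi_{j-1}}(x,u)_i\,x_I\big]=1_{\{i\in I\}}\sqrt{(j-1)!}\;u_{I\setminus\{i\}}.$$

Thus $L_u^{(j)}$ is the matrix of coefficients of $\Psi_{\psi_{j-1}}$ on the orthonormal monomials $x_I$. By (6) and Bessel's inequality,

$$L_u^{(j)}L_u^{(j)T}\preceq\mathbf I+(j-1)uu^T. \tag{7}$$

By the sign and permutation symmetry of $u$,

$$\mathbf E\,L_u^{(j)T}L_u^{(j)}=\lambda_j\mathbf I,\qquad \lambda_j=j!\,\mathbf E[u_1^2\cdots u_{j-1}^2],\qquad \lambda_jm_j=p-O(1). \tag{8}$$

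Here we used $\mathbf E[u_1^2\cdots u_l^2]=1/\{p(p+2)\cdots(p+2l-2)\}$. The two sides of (7) therefore have expected traces that differ by $O(1)$. In other words, projecting $\Psi_{\psi_{j-1}}$ onto these monomials loses only $O(1)$ in mean square.

Now $x\mu(x^Tu)=\Psi_\mu(x,u)+u\mu'(x^Tu)$. The scalar $\mu'(x^Tu)$ has mean $a_1$ and finite variance. Summing over samples, we obtain

$$\Xi\simeq\sqrt Na_1u+\sum_{j=1}^ka_{j-1}L_u^{(j)}t^{(j)}+F, \tag{9}$$

where

$$F=N^{-1/2}\sum_n\Psi_{\mu_{\ge k}}(x_n,u),\qquad \mu_{\ge k}=\sum_{j\ge k}a_j\psi_j.$$

Put $\sigma_F^2=\sum_{j\ge k}a_j^2$. Since $\sum_jja_j^2=\mathbf E\mu'^2<\infty$, we have $\mathbf E\|F\|^2=p\sigma_F^2+O(1)$.

### 4.3 A short summary cannot predict the higher orders

**Lemma 5.** *If $M'$ is a discrete function of $X$ with $H(M')=o(p\min(N,p^k))$, then*

$$\mathbf E\,W_2^2\big(P_{F\mid M',u},\gamma_{\sigma_F^2}\big)=o(p).$$

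*Proof.* We may assume $\sigma_F>0$. By (6), discarding the terms with $j>d$ changes $F$ by $\sum_{j>d}(p+j)a_j^2$ in mean square. After division by $p$, this tends to zero as $d\to\infty$, uniformly in $p$. It therefore suffices to treat a fixed polynomial $f=\sum_{j=k}^da_j\psi_j$ in place of $\mu_{\ge k}$, with $\sigma^2=\sum_{j=k}^da_j^2>0$ in place of $\sigma_F^2$.

Choose an integer $K\ge1$ with

$$H(M')/p\ll K\ll\min(N,p^k).$$

Draw independent uniform filters $\mathbf u=(u^1,\dots,u^K)$, and let $F^1,\dots,F^K$ be the corresponding vectors, all computed from the same $X$. Given $\mathbf u$, apply (T2) to $\phi=(\Psi_f(\cdot,u^\ell))_{\ell\le K}$. The map $\tilde\phi$ has the same form, with $f$ replaced by $g=\sum_{j=k}^da_j\psi_j/(j+1)$.

Consider first the covariance. By (6), each diagonal block differs from $\sigma^2\mathbf I$ by $O(1)$ in Frobenius norm. An off-diagonal block has squared norm at most $C(p\rho^{2k}+\rho^{2k-2})$, where $\rho$ is the inner product of the two filters. Since $\mathbf E\rho^{2j}\le Cp^{-j}$,

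$$\mathbf E\|\mathrm{Cov}\,\phi-\sigma^2\mathbf I\|_F^2\le C(K+K^2p^{1-k}).$$

Next, $\nabla\Psi_f=f\mathbf I+f'xu^T-f''uu^T$, with $f$ and its derivatives evaluated at $x^Tu$. Hence the Frobenius norm of $\nabla\Psi_g(x,u)\nabla\Psi_f(x,u')^T$ is at most a fixed polynomial in $|x^Tu|$ and $|x^Tu'|$, multiplied by

$$\sqrt p+\|x\|+|\rho|\,\|x\|^2.$$

Its second moment over $x$ is thus at most $C(p+p^2\rho^2)$. Summing over blocks and averaging over filters gives

$$\mathbf E\|\nabla\tilde\phi\,\nabla\phi^T\|_F^2\le C(K^2p+Kp^2).$$

By (T2), we can construct vectors $Z^1,\dots,Z^K$ that are independent with law $\gamma_{\sigma^2}$ given $\mathbf u$, and satisfy

$$\frac1{Kp}\sum_\ell\mathbf E\|F^\ell-Z^\ell\|^2\le C\Big(\frac1p+\frac K{p^k}+\frac KN+\frac pN\Big)\to0.$$

Their independence implies $\sum_\ell I(Z^\ell;M'\mid\mathbf u)\le H(M')$. By (T1),

$$\frac1K\sum_\ell\mathbf E\,W_2^2\big(P_{Z^\ell\mid M',\mathbf u},\gamma_{\sigma^2}\big)\le\frac{2\sigma^2H(M')}{K}=o(p).$$

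The law of $F^\ell$ given $(M',\mathbf u)$ is its law given $(M',u^\ell)$, because the other filters are independent of $(X,u^\ell)$. The triangle inequality completes the proof. ∎

### 4.4 Computing the entropy left by the summary

**Lemma 6.** *For every sequence of $b$-bit summaries $M$, there are random vectors $B$ with*

$$\mathcal W(\Xi+\sqrt JZ,\,B)=o(\sqrt p),\qquad h(B\mid M,u)\ge\tfrac p2\log(2\pi eV)-o(p).$$

*Proof.* Round each entry of $t^{(j)}$ to a multiple of $\delta$, obtaining $\bar t^{(j)}$. Each entry has unit variance, so its rounding has entropy at most $C\log(1/\delta)$. Define

$$M'=(M,\bar t^{(1)},\dots,\bar t^{(k)}),\qquad M''=(M,\bar t^{(1)},\dots,\bar t^{(k-1)}).$$

Let $\delta\to0$ slowly enough that Lemma 5 applies to $M'$ and that $H(M'')\le b\log2+o(p^k)$.

By (8), $L_u^{(j)}\bar t^{(j)}\simeq L_u^{(j)}t^{(j)}$. Thus (9) reads $\Xi\simeq c+F$, where

$$c=\sqrt Na_1u+\sum_{j\le k}a_{j-1}L_u^{(j)}\bar t^{(j)}$$

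is a function of $(M',u)$. With $\sigma^2=J+\sigma_F^2$, Lemma 5 gives

$$\mathcal W(\Xi+\sqrt JZ,\ c+\sigma Z)=o(\sqrt p). \tag{10}$$

We now isolate order $k$, writing $L_u=L_u^{(k)}$. By (5), there is a standard Gaussian vector $t^*\in\mathbb R^{m_k}$ with $\mathbf E\|t^*-t^{(k)}\|^2=o(m_k)$. We choose it so that $(X,t^*)$ is independent of $u$.

The matrix $L_uL_u^T$ is almost surely invertible. Its determinant is a homogeneous polynomial in $u$, and at $u=(1,\dots,1)$ the matrix is a positive multiple of $\mathbf I$ plus a nonnegative multiple of the all-ones matrix. Put

$$O_u=(L_uL_u^T)^{-1/2}L_u,\qquad \zeta=O_ut^*.$$

Given $u$, the vector $\zeta$ is standard Gaussian. If $e_i$ are the eigenvalues of $L_uL_u^T$, then (7) and (8) give

$$\mathbf E\|L_u-O_u\|_F^2=\mathbf E\sum_i(\sqrt{e_i}-1)^2\le\mathbf E\sum_i|e_i-1|=O(1).$$

Using (8) again, $L_u\bar t^{(k)}\simeq L_ut^*\simeq\zeta$. Hence $c\simeq c''+a_{k-1}\zeta$, where $c''$ is a function of $(M'',u)$. Take

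$$B=c''+a_{k-1}\zeta+\sigma Z.$$

The first claim follows from (10).

For the entropy, let $\Pi_u=O_u^TO_u$, the rank-$p$ projection onto the row space of $L_u$. Signed permutations $g$ of the $p$ coordinates act on $\mathbb R^{m_k}$ through the monomials $x_I$, and this action conjugates $\Pi_u$ to $\Pi_{gu}$. The average of $\Pi_{gu}$ over the group commutes with the action. Sign changes force it to be diagonal, and permutations force its diagonal entries to agree. It therefore equals $(p/m_k)\mathbf I$.

Apply (T3) to the law of $t^*$ given $M''$, and average over $M''$ and $u$. This yields

$$I(\zeta;M''\mid u)\le\frac p{m_k}I(t^*;M'')\le\frac{pb\log2}{m_k}+o(p).$$

Equivalently,

$$e^{2h(\zeta\mid M'',u)/p}\ge(1-o(1))\,2\pi e\,4^{-b/m_k}.$$

Now apply (T4) conditionally on $(M'',u)$, and use Jensen's inequality for the convex function $y\mapsto\log(a_{k-1}^2e^y+2\pi e\sigma^2)$. We find

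$$h(B\mid M,u)\ge h(B\mid M'',u)\ge\tfrac p2\log\!\big(2\pi e(4^{-\beta}a_{k-1}^2+\sigma^2)\big)-o(p).$$

Since $4^{-\beta}a_{k-1}^2+\sigma^2=V$, this is the second claim. ∎

### 4.5 Accounting for the response noise

Lemma 6 treats the response noise as independent and Gaussian. We now transfer the bound to the actual statistic $U$.

**Lemma 7.** *On an enlarged probability space there are an event $\mathcal B$ with $P(\mathcal B)\to0$ and a vector $\tilde U$, equal to $U$ off $\mathcal B$, such that*

$$h(\tilde U\mid M,u)\ge\tfrac p2\log(2\pi eV)-o(p),\qquad \mathbf E\big[\|\tilde U-\sqrt Na_1u\|^2;\,\mathcal B\big]=o(p).$$

*Proof.* Choose an integer $K$ with

$$(b+N\log N)/p\ll K\ll N.$$

Given $(X,u)$, draw independent response vectors $\mathbf R=(r^1,\dots,r^K)$, and set $U^\ell=X^Tr^\ell/\sqrt N$. Let $\Pi_\ell$ be the projection onto the span of $r^1,\dots,r^{\ell-1}$, and define

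$$c_\ell=X^T\Pi_\ell r^\ell/\sqrt N,\qquad \sigma_\ell^2=\|(\mathbf I-\Pi_\ell)r^\ell\|^2/N.$$

Both are functions of $\mathcal F_\ell=(M,u,\mathbf R,U^1,\dots,U^{\ell-1})$.

*A typical trial is conditionally close to Gaussian.* We first note that

$$I(X;\mathbf R\mid u)=\sum_nI(z_n;r_n^1,\dots,r_n^K)\le CN\log K.$$

To see this, round $z_n$ to a multiple of $1/K$. The rounded value has entropy $O(\log K)$. By (A1), the expected relative entropy between the response laws at the true and rounded values is $O(K^{-2})$ per trial. Given the rounded value, the $K$ trials therefore carry only $O(1/K)$ further information.

Let $Q$ be the law under which $X$, $\mathbf R$ and $M$ are independent given $u$, with their true conditional marginals. Then $D(P\|Q)\le CN\log K+b\log2$. Under $Q$, the conditional law of $U^\ell$ given $\mathcal F_\ell$ is exactly $\mathcal N(c_\ell,\sigma_\ell^2\mathbf I)$, a point mass if $\sigma_\ell=0$. Data processing and the chain rule give

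$$\sum_{\ell=1}^K\mathbf E\,D\big(P_{U^\ell\mid\mathcal F_\ell}\,\big\|\,\mathcal N(c_\ell,\sigma_\ell^2\mathbf I)\big)\le CN\log K+b\log2=o(Kp).$$

Fix an index $\ell>K/2$ whose term, denoted $\Delta$, is $o(p)$. We identify $(r^\ell,U^\ell)$ with $(r,U)$, and drop the subscript from $\Pi_\ell$.

*The Gaussian has the right mean and variance.* All expectations below are under the true law. Put $\epsilon=r-\mu(z)$, $v_n=v(z_n)$, and

$$w=\Pi r-\mu(z)=\Pi\epsilon-(\mathbf I-\Pi)\mu(z).$$

Then $\sigma_\ell=\|\epsilon-w\|/\sqrt N$ and $c_\ell-\Xi=X^Tw/\sqrt N$. The average of the earlier trials lies in the range of $\Pi$, so

$$\mathbf E\big[\|(\mathbf I-\Pi)\mu(z)\|^2\,\big|\,z\big]\le\frac{\sum_nv_n}{\ell-1}. \tag{11}$$

Given $z$, the noise $\epsilon$ is independent of $\Pi$. Since $\sum_n\Pi_{nn}^2\le K$,

$$\mathbf E\|\Pi\epsilon\|^2=\mathbf E\sum_n\Pi_{nn}v_n\le C\sqrt{KN}.$$

Thus $\mathbf E\|w\|^2=o(N)$. The law of large numbers gives $\|\epsilon\|^2/N\to J$ in $L^1$, and hence $\sigma_\ell\to\sqrt J$ in $L^2$.

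Given $(u,z,\mathbf R)$, the components of the stimuli orthogonal to $u$ are independent standard Gaussians. The part of $c_\ell-\Xi$ orthogonal to $u$ therefore has mean square $(p-1)\mathbf E\|w\|^2/N=o(p)$. For the part along $u$, (11) gives

$$\frac{\mathbf E(z^Tw)^2}{N}\le\frac2N\mathbf E\Big[\|z\|^2\max_nv_n\Big]+\frac{2}{N(\ell-1)}\mathbf E\Big[\|z\|^2\sum_nv_n\Big].$$

All moments of $v_n$ are finite, so the first term is $O(N^\eta)$ for every $\eta>0$. It is $o(p)$ by (A3). The second term is $O(N/K)=o(p)$. Therefore $c_\ell\simeq\Xi$.

*Transferring the entropy bound.* Let $\mathcal B=\{\sigma_\ell^2\notin[J/2,2J]\}$, so that $P(\mathcal B)\to0$. Off $\mathcal B$, put $\tilde U=U$ and $\tilde\sigma=\sigma_\ell$. On $\mathcal B$, put $\tilde\sigma=\sqrt J$ and draw $\tilde U$ afresh from $\mathcal N(c_\ell,J\mathbf I)$. The second claim follows from $c_\ell\simeq\Xi$, (4), and the Cauchy–Schwarz inequality.

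Let $A=c_\ell+\tilde\sigma Z$, and let $f$ be its density given $(M,u)$. This density is a convolution with $\gamma_{J/2}$. Given $\mathcal F_\ell$, the expected relative entropy from $\tilde U$ to $A$ is at most $\Delta$. Convexity and (T1) give

$$\mathbf E\,D(P_{\tilde U\mid M,u}\,\|\,f)\le\Delta,\qquad \mathcal W(\tilde U,A)^2\le4J\Delta.$$

Also $A\simeq\Xi+\sqrt JZ$. Hence $\mathcal W(\tilde U,B)=o(\sqrt p)$ for the vector $B$ of Lemma 6. By Lemma 4,

$$h(\tilde U\mid M,u)\ge\mathbf E[-\log f(\tilde U)]-\Delta\ge h(B\mid M,u)-o(p).$$

Lemma 6 now gives the first claim. ∎

### 4.6 From entropy to mean-squared error

We prove the lower bound in Theorem 1. Take any sequence of summaries and estimators with finite risk. Write $\hat\theta=s\hat u(U,M)$, and let $\mathcal E=(N/p)\,\mathbf E\|\hat\theta-\theta\|^2$.

Put $\tau^2=V/(Na_1^2)$. Uniformly in $w\in\mathbb R^p$,

$$\mathbf E_u\,e^{-\|w-u\|^2/2\tau^2}\le(p\tau^2/e)^{p/2}N^{O(1)}. \tag{12}$$

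To check this, consider $y=tu$ with $1\le t\le1+\tau/\sqrt p$. For such $y$,

$$\frac{\|w-u\|^2}{2\tau^2}\ge\frac{\|w-y\|^2}{2\tau^2(1+1/p)}-\frac12.$$

Integrating over this spherical shell bounds the left side of (12) by $e(2\pi\tau^2)^{p/2}$ divided by the volume of the shell. That volume is $(2\pi e/p)^{p/2}N^{-O(1)}$.

Define

$$q_1(y\mid m,u)=\frac1\Omega\exp\Big(-\frac{\|\hat u(y,m)-u\|^2}{2\tau^2}-\frac{p\|y\|^2}{2Na_1^2}\Big).$$

By (12), we can choose $\Omega=(2\pi V/e)^{p/2}N^{O(1)}$ so that $\mathbf E_u\int q_1\,dy\le1$ for every $m$. Note that $-\log q_1\ge-Cp$. Since $a_1=sJ$ and $\mathbf E\|U\|^2=Na_1^2+O(p)$,

$$\mathbf E[-\log q_1(U\mid M,u)]=\frac p2\log(2\pi V)+\frac{pJ^2\mathcal E}{2V}+o(p). \tag{13}$$

Let $q_0$ be the density of $\mathcal N(\sqrt Na_1u,\mathbf I)$, and put $q=(q_0+q_1)/2$. Because $u$ is independent of $M$, we have $\mathbf E\int q\,dy\le1$. The inequalities of Gibbs and Jensen then give

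$$h(\tilde U\mid M,u)\le\mathbf E[-\log q(\tilde U)]\le\log2+\mathbf E[-\log q_1(U);\mathcal B^c]+\mathbf E[-\log q_0(\tilde U);\mathcal B].$$

The last term is $o(p)$ by Lemma 7. The middle term exceeds (13) by at most $Cp\,P(\mathcal B)=o(p)$. Comparing with the entropy bound in Lemma 7,

$$\frac p2\log(2\pi eV)\le\frac p2\log(2\pi V)+\frac{pJ^2\mathcal E}{2V}+o(p).$$

This says that $J^2\mathcal E\ge V-o(1)$, which is the lower bound.

If the estimator also receives a function of $(X,r)$ with $e^{o(p)}$ values, replace $q_1$ by its average over those values. This increases (13) by at most $o(p)$, so the conclusion is unchanged. ∎

### 4.7 Computing the mean-squared error of the corrected estimator

Let $\hat u_0=U/(\sqrt Na_1)$. By (4), $\|\hat u_0-u\|^2=O_P(p/N)$. Suppose that a map $\hat\xi:\mathbb R^p\to\mathbb R^p$, constructed from the summary, satisfies

$$\mathbf E\|\hat\xi(u)\|^4=O(p^2),\qquad \|\hat\xi(\hat u_0)-\hat\xi(u)\|=o_P(\sqrt p). \tag{14}$$

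Use the estimator (3), with $\hat\xi(\hat u_0)$ projected onto the ball of radius $\Lambda\sqrt p$. By bounded convergence, the projections of $\hat\xi(\hat u_0)$ and $\hat\xi(u)$ differ by $o(p)$ in mean square. Projecting $\hat\xi(u)$ changes it by at most $Cp/\Lambda^2$ in mean square. Letting $\Lambda\to\infty$, we conclude that

$$\limsup J^2\mathcal E(b)\le\limsup\frac1p\,\mathbf E\|U-\sqrt Na_1u-\hat\xi(u)\|^2. \tag{15}$$

If $k=1$ and $\beta=0$, taking $\hat\xi=0$ gives the upper bound in Theorem 1. From now on assume $\beta>0$.

*Quantizing the moments.* View $t\in\mathbb R^{m_j}$ as a symmetric tensor of order $j$ whose entries with a repeated index are zero. Let $\mathcal K_j$ be the ball of radius $\sqrt{m_j}$. For $j=2$, intersect it with the set of matrices of operator norm at most $(Np)^{1/4}$. Each $\mathcal K_j$ is closed and convex.

By (5), $\|t^{(j)}\|/\sqrt{m_j}\to1$ in $L^2$. The standard bound for Gaussian sample covariances gives $\|t^{(2)}\|_{\rm op}=O_P(\sqrt p)$ (Vershynin, 2018). Shrinking $t^{(j)}$ radially therefore shows that

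$$\mathbf E\,\mathrm{dist}(t^{(j)},\mathcal K_j)^2=o(m_j).$$

Fix $\beta_k\in(0,\beta)$, and take $\beta_j=\log p$ for $j<k$. Cover $\mathcal K_j$ using (T5) with rate $\beta_j$, and project the centers onto $\mathcal K_j$, which preserves the covering. Let $\hat t^{(j)}$ be the center nearest to $t^{(j)}$. The total cost is $\beta_km_k+o(p^k)$ bits, which is at most $b$ for large $p$, and

$$\mathbf E\|t^{(j)}-\hat t^{(j)}\|^2\le\big(4^{-\beta_j}+o(1)\big)m_j. \tag{16}$$

*Checking (14).* Take $\hat\xi$ as in (3). Condition on $\hat t^{(j)}$, which is independent of $u$ and has squared norm at most $m_j$. By (8), $\mathbf E_u\|L_u^{(j)}\hat t^{(j)}\|^2\le p$. Gaussian hypercontractivity (Janson, 1997) bounds the fourth moment of a polynomial of fixed degree by a constant times its squared second moment. The bound transfers to homogeneous polynomials on the sphere by separating the radius from the direction. This gives the first condition.

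For the second, put $e=\hat u_0-u$ and treat each order separately. The term $j=1$ does not depend on its argument. The term $j=2$ changes by at most $C(Np)^{1/4}\|e\|=o_P(\sqrt p)$.

Terms with $j\ge3$ occur only if $N\gg p^{k-1}\ge p^2$. Let $T$ be the tensor of $\hat t^{(j)}$, so that $L_w^{(j)}\hat t^{(j)}=T[w^{j-1},\cdot]/\sqrt{(j-1)!}$. Distinct multilinear monomials in $u$ are orthogonal, so contracting $l$ indices with $u$ gives

$$\mathbf E_u\|T[u^l,\cdot]\|_F^2\le Cp^{-l}\|T\|_F^2\le Cp^{j-l}.$$

In the expansion of $T[(u+e)^{j-1},\cdot]$, the term with $i\ge1$ factors of $e$ consequently has norm

$$O_P\big(p^{(i+1)/2}\big)\|e\|^i=\sqrt p\;O_P\big((p^2/N)^{i/2}\big)=o_P(\sqrt p).$$

This proves (14).

*Evaluating the error.* By (9), (8) and (16),

$$U-\sqrt Na_1u-\hat\xi(u)\simeq S+F+a_{k-1}L_u^{(k)}\big(t^{(k)}-\hat t^{(k)}\big).$$

The three mean squares, divided by $p$, are asymptotically $J$, $\sigma_F^2$, and at most $4^{-\beta_k}a_{k-1}^2$.

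The cross terms are $o(p)$. The vector $S$ is centered given $(X,u)$. The vector $F$ is orthogonal to $L_u^{(k)}t^{(k)}$, because it involves only Hermite degrees above $k$. Finally, $L_u^{(k)}\hat t^{(k)}$ is a function of $(M,u)$ with mean square at most $p$, while Lemma 5 implies $\mathbf E\|\mathbf E[F\mid M,u]\|^2=o(p)$.

Inserting these estimates in (15) and letting $\beta_k\uparrow\beta$ gives $\limsup J^2\mathcal E(b)\le V$. This completes the proof of Theorem 1. ∎

### 4.8 Storing a quantized copy of the stimuli

We prove Proposition 2. The implication from (14) to (15) did not use any restriction on $b$.

Fix $\eta>0$, and choose a smooth, compactly supported $f$ with $\mathbf E(f(z)-\mu(z))^2\le\eta^2$. Store each entry of $X$ with a fixed scalar quantizer that has finitely many cells. This takes $O(Np)$ bits. Let the estimator draw $X'$ from the conditional law of $X$ given the stored cells. Then $X'$ is a standard Gaussian matrix, independent of $u$. For any prescribed $\delta>0$, a fine enough quantizer gives $\mathbf E(X'_{ni}-X_{ni})^2\le\delta^2$. Define

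$$\xi_X(w)=N^{-1/2}\sum_n\big(x_nf(x_n^Tw)-\mathbf E_x[xf(x^Tw)]\big),\qquad \hat\xi=\xi_{X'}.$$

The sums are centered, $f$ is bounded and Lipschitz, and the differences $X'_{ni}-X_{ni}$ are independent with mean zero. It follows that

$$\mathbf E\|\Xi-\sqrt Na_1u-\xi_X(u)\|^2\le\eta^2p+O(1),\qquad \mathbf E\|\xi_X(u)-\xi_{X'}(u)\|^2\le C_f\delta^2p+O(1).$$

The first condition in (14) follows as in (4). For the second, it suffices to show that

$$N^{-1/2}\nabla\hat\xi(w)=\frac1N\sum_nx_n'x_n'^Tf'(x_n'^Tw)-\mathbf E_x[xx^Tf'(x^Tw)]$$

has operator norm $o_P(1)$, uniformly over $\|w-u\|\le\rho:=(p/N)^{1/4}$. At $w=u$, Bernstein's inequality and a net of the sphere give $O_P(\sqrt{p/N})$, since $f'$ is bounded. Moving from $u$ to $w$ changes the expectation by $O(\rho)$.

For the empirical average, split the rows in two. Rows with $|x_n'^T(w-u)|\le\sqrt\rho$ change it by at most $C\sqrt\rho\,\|X'\|_{\rm op}^2/N=o_P(1)$. At most $\rho\|X'\|_{\rm op}^2=O_P(\rho N)$ rows remain. By Gaussian concentration and a union bound, all submatrices of $X'$ with at most $\sqrt\rho\,N$ rows have operator norm $o_P(\sqrt N)$, uniformly. The remaining rows therefore also contribute $o_P(1)$.

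Thus (14) holds, and (15) gives

$$\limsup J^2\mathcal E(b)\le\big(\sqrt J+\eta+\sqrt{C_f}\,\delta\big)^2.$$

Letting $\delta\to0$ and then $\eta\to0$ proves the proposition. ∎
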